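\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}_2(\mathbb{R}^d)}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\tr}{tr}

\title{A Direct Proof of the Connection between MP and DPP for Mean-Field Stochastic Control with a Smooth Value Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cui, Nie and Wang recently related the first- and second-order adjoint processes of a mean-field stochastic control problem to the L-derivatives of its value function. We give a short proof of their relations, based on shifting the optimal state on an event of small probability while the control is kept fixed. We assume that the coefficients are bounded and uniformly continuous, with bounded continuous derivatives up to order two, and that the value function is of class $C^{1,2}_{b,loc}$. The third and fourth derivatives of the value function in the original proof are not needed. The second-order relation, previously obtained for a scalar state, follows in every dimension.
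\end{abstract}
\noindent
\textbf{MSC:} 49K45, 49L20, 60H10, 93E20.
\vspace{5pt}\\
\textbf{Keywords:} McKean--Vlasov control, Maximum principle, Dynamic programming principle, Adjoint process.

\section{Introduction}
An optimal control can be described through adjoint processes, by the maximum principle (MP), or through the value function, by the dynamic programming principle (DPP). When the value function is smooth, the first-order adjoint process is minus its gradient along the optimal trajectory; see Fleming and Rishel \cite{FR} for deterministic systems and Bensoussan \cite{Ben} for diffusions. If the control enters the diffusion coefficient, the MP of Peng \cite{Peng} also involves a second-order adjoint process. Zhou \cite{Zhou} showed that the two processes, with their signs reversed, form an element of the second-order superdifferential of the value function. See also Yong and Zhou \cite[Chapter 5]{YZ}, and Nie, Shi and Wu \cite{NSW} for recursive costs.

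This paper concerns the corresponding question for the controlled McKean--Vlasov equation
\begin{equation}\label{state}
X_t=\xi+\int_s^t b(r,X_r,\PP_{X_r},\bu_r)\,dr+\int_s^t\sigma(r,X_r,\PP_{X_r},\bu_r)\,dB_r,\qquad t\in[s,T].
\end{equation}
For such systems, the MP with a non-convex control domain is due to Buckdahn, Li and Ma \cite{BLM}. The DPP was developed by Pham and Wei \cite{PW}, Djete, Possama\"i and Tan \cite{DPT}, and Cosso et al.\ \cite{CGKPR}, among others. As for the link between them, Carmona and Delarue \cite[Chapter 6]{CD} derived the first-order relation formally for an uncontrolled $\sigma$, and Bonnet and Frankowska \cite{BF} proved first-order sensitivity relations for deterministic mean-field problems. Spille and Stannat \cite{SS1,SS2} introduced a third adjoint equation, and in \cite{SS2} they compared the adjoint processes heuristically with the derivatives of the value function.

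The closest work is that of Cui, Nie and Wang \cite{CNW}. Let $v$ be the value function, $(X^*,\bu^*)$ an optimal pair, $\mu_t$ the law of $X^*_t$, and $(p,q)$, $(P,Q)$ the adjoint processes. Theorems 4.1 and 4.2 of \cite{CNW} state that $\bu^*$ attains the supremum in the Hamilton--Jacobi--Bellman (HJB) equation, and that
\begin{gather}
p_t=-\partial_\mu v(t,\mu_t;X^*_t),\qquad q_t=-\partial_y\partial_\mu v(t,\mu_t;X^*_t)\,\sigma(t,X^*_t,\mu_t,\bu^*_t),\label{intro1}\\
P_t\le-\partial_y\partial_\mu v(t,\mu_t;X^*_t).\label{intro2}
\end{gather}
There \eqref{intro1} requires $v\in C^{1,3}_{b,loc}$, and \eqref{intro2} requires $v\in C^{1,4}_{b,loc}$ and state dimension $d=1$. Both require mixed derivatives in time and measure. The proof differentiates the HJB equation twice, rearranges the resulting L-derivatives by commutation lemmas, and ends with the uniqueness and comparison theorems for backward stochastic differential equations (BSDEs).

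We prove all these statements for $v\in C^{1,2}_{b,loc}$ and arbitrary $d$. As in \cite{CNW}, the coefficients are bounded and have bounded derivatives up to order two (Assumption \ref{ass}). The main points are the following.
\begin{itemize}
\item First, we do not differentiate the HJB equation. The cost of the fixed control $\bu^*$, as a function of the state at time $t$, touches the value function from above at $X^*_t$. One application of It\^o's product rule expands this cost, and both $p_t$ and $P_t$ are read off from the resulting inequality \eqref{key}. The idea of freezing the control is classical; it is the method of \cite{Zhou,YZ} for nonsmooth value functions.

\item Second, we do not compute the second-order terms that couple two independent copies of a perturbation $\eta$. We bound them all by $C\|\eta\|_1\|\eta\|_2$. If $\eta$ is a constant vector on an event $A$ and zero elsewhere, this is of order $\PP(A)^{3/2}$, whereas the terms in \eqref{intro2} are integrals over $A$. Such coupling terms are removed by a random sign in \cite{CNW} and by refined estimates for spike variations in \cite{BLM}. Our device is the concentration of variations familiar from Legendre's condition, applied in $\omega$ instead of in time. It needs no comparison theorem, and so it covers the case $d>1$ left open in \cite[Remark 4.3]{CNW}.

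\item Finally, once $p$ is known, $q$ is found by matching martingale parts. One space derivative suffices for this, as in the $C^{0,1}$ chain rule of Gozzi and Russo \cite[Proposition 3.10]{GR}. We include a short proof of the case we need.
\end{itemize}
No result of \cite{CNW} is used. Apart from textbook stochastic calculus, we rely only on the solvability of the state and adjoint equations and, for the HJB statement, on It\^o's formula along a flow of measures.

Section \ref{sec2} contains a Taylor formula and the statement of the problem. Section \ref{sec3} introduces the adjoint equations and expands the cost. The connection between MP and DPP is proved in Section \ref{sec4}.

\section{Preliminaries and Problem Statement}\label{sec2}
\subsection{Preliminaries}
Fix $T>0$. Let $(\Omega,\cF,\PP)$ be a complete probability space with an $m$-dimensional Brownian motion $B$. Let $\mathcal G\subset\cF$ be a $\sigma$-field, independent of $B$, on which every law in the Wasserstein space $(\cP,W_2)$ is realized. In particular, there is a $\mathcal G$-measurable random variable $\Gamma$ uniformly distributed on $(0,1]$. Put $\cF_t=\mathcal G\vee\cF^B_t$, where $(\cF^B_t)$ is the completed filtration of $B$. We write $\|\cdot\|_k$ for the norm of $L^k(\Omega)$. A tilde denotes the same object on a copy of the probability space, and $\wt\E$ integrates over that copy.

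The L-derivative $\partial_\mu\phi(\mu;y)$ of $\phi:\cP\to\R$ is defined by requiring that $\zeta\mapsto\phi(\PP_\zeta)$ have Fr\'echet gradient $\partial_\mu\phi(\PP_\zeta;\zeta)$ in $L^2$; see \cite[Chapter 5]{CD}. We always write $\partial_y\partial_\mu\phi$ for its Jacobian matrix in $y$. (For the value function, this matrix is denoted by $\partial_x\partial_\mu v$ in \cite{CNW}.) We use two classes of functions.
\begin{itemize}
\item $C^{2,2}$ consists of the functions $\phi(x,\mu)$ that are jointly continuous together with $\partial_x\phi$, $\partial_\mu\phi$, $\partial_x^2\phi$, $\partial_\mu\partial_x\phi$, $\partial_x\partial_\mu\phi$, $\partial_y\partial_\mu\phi$ and $\partial_\mu^2\phi$.
\item $C^{1,2}_{b,loc}$ consists of the functions $w(t,\mu)$ that are jointly continuous together with $\partial_tw$, $\partial_\mu w$, $\partial_y\partial_\mu w$ and $\partial_\mu^2w$, these derivatives being bounded locally in $\mu$, uniformly in the other variables.
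\end{itemize}
Let $w\in C^{1,2}_{b,loc}$ and $dX_t=\beta_t\,dt+\gamma_t\,dB_t$, with bounded progressively measurable $\beta,\gamma$ and a square integrable initial value. It\^o's formula along a flow of measures \cite[Proposition 5.102]{CD} states that
\begin{equation}\label{ito}
d\,w(t,\PP_{X_t})=\Big\{\partial_tw(t,\PP_{X_t})+\E\Big[\beta_t\cdot\partial_\mu w(t,\PP_{X_t};X_t)+\tfrac12\tr\big(\partial_y\partial_\mu w(t,\PP_{X_t};X_t)\gamma_t\gamma_t^\top\big)\Big]\Big\}dt.
\end{equation}

For $X,Y\in L^2(\cF;\R^d)$, put $X^\lambda=X+\lambda Y$ and $\mu^\lambda=\PP_{X^\lambda}$. Suppose that $\phi(x,\mu)$ has continuous first derivatives, bounded by $K$ on the measures $\mu^\lambda$, $0\le\lambda\le1$. The chain rule gives
\begin{equation}\label{chain}
\phi(x+z,\mu^1)-\phi(x,\mu^0)=\int_0^1\Big\{\partial_x\phi(x+\lambda z,\mu^\lambda)\cdot z+\wt\E\big[\partial_\mu\phi(x+\lambda z,\mu^\lambda;\wt X^\lambda)\cdot\wt Y\big]\Big\}d\lambda,
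\end{equation}
and hence
\begin{equation}\label{lip}
|\phi(x+z,\PP_{X+Y})-\phi(x,\PP_X)|\le K\big(|z|+\|Y\|_1\big).
\end{equation}
It is essential below that \eqref{lip} contains the $L^1$ norm of $Y$ and not its $L^2$ norm.

Now let $\Phi(x,\nu)=\Phi(\omega,x,\nu)$ be a random function of class $C^{2,2}$, jointly measurable together with its derivatives. At a base point $X\in L^2(\cF;\R^d)$ with law $\mu$, define
\begin{equation}\label{D}
F(x)=\partial_x\Phi(x,\mu)+\wt\E\big[\partial_\mu\wt\Phi(\wt X,\mu;x)\big],\qquad D\Phi=F(X),\qquad D^2\Phi=\partial_xF(X),
\end{equation}
and the remainder
\[
R_\Phi(Y)=\E\Big[\Phi(X+Y,\PP_{X+Y})-\Phi(X,\mu)-D\Phi\cdot Y-\tfrac12Y^\top D^2\Phi\,Y\Big].
\]
The next lemma is a variant of the Taylor formula in \cite[Lemma 2.1]{BLPR}, with the coupling terms placed in the remainder.

\begin{lemma}\label{taylor}
Let $0<\rho\le\infty$. Suppose that $\Phi$ and its derivatives up to order two are bounded by a random variable $K\in L^2$ whenever $W_2(\nu,\mu)<\rho$. Then for $Y\in L^4(\cF;\R^d)$ with $\|Y\|_2<\rho$,
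\[
|R_\Phi(Y)|\le C\|K\|_2\|Y\|_1\|Y\|_2+\epsilon_\Phi(Y)\|Y\|_4^2 ,
\]
where $C$ depends only on $d$, $\epsilon_\Phi(Y)\le C\|K\|_2$, and $\epsilon_\Phi(Y)\to0$ as $\|Y\|_2\to0$.
\end{lemma}
\begin{proof}
By \eqref{chain} and Fubini's theorem,
\[
\E\big[\Phi(X+Y,\PP_{X+Y})-\Phi(X,\mu)\big]=\int_0^1\E[Z^\lambda\cdot Y]\,d\lambda,\qquad
Z^\lambda=\partial_x\Phi(X^\lambda,\mu^\lambda)+\wt\E\big[\partial_\mu\wt\Phi(\wt X^\lambda,\mu^\lambda;X^\lambda)\big].
\]
Applying \eqref{lip} to the components of $\partial_x\Phi$ and of $\partial_\mu\wt\Phi(\cdot,\cdot;y)$, we get
\[
|Z^\lambda-F(X^\lambda)|\le C\big(K\|Y\|_1+\E[K|Y|]+\E[K]\|Y\|_1\big).
\]
So replacing $Z^\lambda$ by $F(X^\lambda)$ changes the integral by at most $C\|K\|_2\|Y\|_1\|Y\|_2$. Next, $F$ is $C^1$ with $|\partial_xF|\le K+\E[K]$, and
\[
|F(X^\lambda)-D\Phi-\lambda D^2\Phi\,Y|\le e|Y|,\qquad e:=\sup_{0\le\lambda\le1}|\partial_xF(X^\lambda)-\partial_xF(X)|.
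\]
The estimate follows with $\epsilon_\Phi(Y)=\|e\|_2$. This tends to zero with $\|Y\|_2$ by dominated convergence.
\end{proof}

\subsection{Problem Statement}
Let $U$ be a Polish space and $\mathcal U$ the set of progressively measurable $U$-valued processes. The coefficients $b,\sigma,f$ are defined on $[0,T]\times\R^d\times\cP\times U$, with values in $\R^d$, $\R^{d\times m}$ and $\R$, and $h:\R^d\times\cP\to\R$. The following assumption holds throughout.

\begin{assumption}\label{ass}
The functions $b,\sigma,f,h$ are bounded and uniformly continuous. For each $(t,u)$ their components belong to $C^{2,2}$. All their first and second derivatives in $(x,\mu)$ are jointly measurable and uniformly bounded.
\end{assumption}
The theorems of \cite{CNW} assume in addition that these derivatives are Lipschitz continuous.

For $\xi\in L^2(\cF_s;\R^d)$ and $\bu\in\mathcal U$, equation \eqref{state} has a unique solution $X=X^{s,\xi,\bu}$. The problem is to minimize
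\[
J(s,\xi,\bu)=\E\Big[\int_s^Tf(r,X_r,\PP_{X_r},\bu_r)\,dr+h(X_T,\PP_{X_T})\Big]
\]
over $\mathcal U$. When we say that $v$ is the value function, we mean that
\begin{equation}\label{value}
v(t,\PP_\zeta)=\inf_{\bu\in\mathcal U}J(t,\zeta,\bu)\qquad\text{for all }t\in[0,T],\ \zeta\in L^2(\cF_t;\R^d).
\end{equation}
This is the definition used in \cite{CNW}; for the law invariance of the infimum, see \cite{CGKPR}.

From now on we fix $(s,\xi)$ and an optimal pair $(X^*,\bu^*)$, and put $\mu_t=\PP_{X^*_t}$. We write $\sigma(t)$, $b_x(t)$ and $\sigma^j_x(t)$ for $\sigma$, $\partial_xb$ and $\partial_x\sigma^j$ evaluated at $(t,X^*_t,\mu_t,\bu^*_t)$, where $\sigma^j$ is the $j$th column of $\sigma$.

\section{Adjoint Equations and DPP for the Mean-Field Problem}\label{sec3}
We first recall the adjoint equations and prove the elementary half of the DPP. We then expand the cost of $\bu^*$ with respect to the state.

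\subsection{Adjoint Equations}
The Hamiltonian is
\[
H(t,x,\mu,u,p,q)=b(t,x,\mu,u)\cdot p+\tr\big(q^\top\sigma(t,x,\mu,u)\big)-f(t,x,\mu,u).
\]
Let $H_t$ be the random function $H(t,\cdot,\cdot,\bu^*_t,p_t,q_t)$. We use the notation \eqref{D} for $H_t$ at the base point $X^*_t$, and for $h$ at the base point $X^*_T$. Thus
\begin{align*}
DH_t&=\partial_xH_t(X^*_t,\mu_t)+\wt\E\big[\partial_\mu\wt H_t(\wt X^*_t,\mu_t;X^*_t)\big],\\
D^2H_t&=\partial_x^2H_t(X^*_t,\mu_t)+\wt\E\big[\partial_y\partial_\mu\wt H_t(\wt X^*_t,\mu_t;X^*_t)\big].
\end{align*}
In this notation the first- and second-order adjoint equations of \cite{CNW} read
\begin{equation}\label{adj1}
dp_t=-DH_t\,dt+q_t\,dB_t,\qquad p_T=-Dh,
\end{equation}
and
\begin{equation}\label{adj2}
\left\{\begin{aligned}
dP_t={}&-\Big\{b_x^\top P_t+P_tb_x+\sum_{j=1}^m\big((\sigma^j_x)^\top P_t\sigma^j_x+(\sigma^j_x)^\top Q^j_t+Q^j_t\sigma^j_x\big)+D^2H_t\Big\}dt+\sum_{j=1}^mQ^j_t\,dB^j_t,\\
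P_T={}&-D^2h.
\end{aligned}\right.
\end{equation}
The first is a linear mean-field BSDE \cite[Theorem 3.1]{BLP}, and the second is an ordinary linear BSDE. They have unique adapted solutions, with $p$ and $P$ continuous, such that
\[
\E\Big[\sup_{s\le t\le T}\big(|p_t|^2+|P_t|^2\big)+\int_s^TN_t^2\,dt\Big]<\infty,\qquad N_t:=1+|p_t|+|q_t|+|P_t|+|Q_t|.
\]

\subsection{Dynamic Programming Inequality}
Let $t\le r$ and $X=X^{t,\zeta,\bu}$. Use $\bu$ before time $r$ and an arbitrary control afterwards. Taking the infimum over the latter in \eqref{value} gives
\begin{equation}\label{dpp}
v(t,\PP_\zeta)\le\E\int_t^rf(\tau,X_\tau,\PP_{X_\tau},\bu_\tau)\,d\tau+v(r,\PP_{X_r}).
\end{equation}
For the optimal pair on $[s,t]$, the left-hand side is $J(s,\xi,\bu^*)$, and \eqref{dpp} becomes $J(t,X^*_t,\bu^*)\le v(t,\mu_t)$. Hence
\begin{equation}\label{touch}
v(t,\mu_t)=J(t,X^*_t,\bu^*)\qquad\text{for all }t\in[s,T].
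\end{equation}

\subsection{Expansion of the Cost}
Fix $t\in[s,T]$ and $\eta\in L^6(\cF_t;\R^d)$, and let
\[
Y_r=X^{t,X^*_t+\eta,\bu^*}_r-X^*_r,\qquad r\in[t,T].
\]
For a coefficient $\phi$, put $\Delta\phi_r=\phi(r,X^*_r+Y_r,\PP_{X^*_r+Y_r},\bu^*_r)-\phi(r,X^*_r,\mu_r,\bu^*_r)$. Then $Y_t=\eta$ and $dY_r=\Delta b_r\,dr+\Delta\sigma_r\,dB_r$. Since $b$ and $\sigma$ are bounded, $\sup_r|Y_r|\in L^6$. By \eqref{lip} and Taylor's formula in $x$,
\begin{equation}\label{delta}
\begin{aligned}
|\Delta b_r|+|\Delta\sigma_r|&\le C\big(|Y_r|+\|Y_r\|_1\big),\\
|\Delta b_r-b_xY_r|+|\Delta\sigma_r-\sigma_xY_r|&\le C\big(|Y_r|^2+\|Y_r\|_1\big),
\end{aligned}
\end{equation}
where $\sigma_xY_r$ is the matrix with columns $\sigma^j_x(r)Y_r$. Constants $C$ never depend on $\eta$.

\begin{lemma}\label{stab}
For $1\le k\le6$ and $r\in[t,T]$, we have $\|Y_r\|_k\le C\|\eta\|_k$.
\end{lemma}
\begin{proof}
For $A\in\cF_t$, the Burkholder--Davis--Gundy inequality and \eqref{delta} give
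\[
\E\big[\one_A|Y_r|^6\big]\le C\,\E\Big[\one_A\Big(|\eta|^6+\int_t^r\big(|Y_\tau|^6+\|Y_\tau\|_1^6\big)d\tau\Big)\Big].
\]
Gronwall's lemma removes the term $|Y_\tau|^6$. Since $A$ is arbitrary, we obtain with Jensen's inequality
\[
\E\big[|Y_r|^k\,\big|\,\cF_t\big]^{1/k}\le\E\big[|Y_r|^6\,\big|\,\cF_t\big]^{1/6}\le C|\eta|+C\Big(\int_t^r\|Y_\tau\|_1^6\,d\tau\Big)^{1/6}.
\]
Taking $L^k$ norms yields $\|Y_r\|_k^6\le C\|\eta\|_k^6+C\int_t^r\|Y_\tau\|_k^6\,d\tau$. Apply Gronwall's lemma again.
\end{proof}

\begin{lemma}\label{cost}
As $\|\eta\|_6\to0$,
\[
\Big|J(t,X^*_t+\eta,\bu^*)-J(t,X^*_t,\bu^*)+\E\big[p_t\cdot\eta+\tfrac12\eta^\top P_t\eta\big]\Big|\le C\|\eta\|_1\|\eta\|_2+o\big(\|\eta\|_6^2\big).
\]
\end{lemma}
\begin{proof}
Let $\Theta_r=p_r\cdot Y_r+\frac12Y_r^\top P_rY_r$. For $\beta\in\R^d$ and $\gamma\in\R^{d\times m}$, put
\[
\Lambda_r(\beta,\gamma)=\beta^\top P_rY_r+Y_r^\top P_r\beta+\sum_{j=1}^m\big((\gamma^j)^\top P_r\gamma^j+(\gamma^j)^\top Q^j_rY_r+Y_r^\top Q^j_r\gamma^j\big).
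\]
By It\^o's product rule, \eqref{adj1} and \eqref{adj2}, the drift of $\Theta$ is
\[
\Delta f_r+\Big(\Delta H_r-DH_r\cdot Y_r-\tfrac12Y_r^\top D^2H_r\,Y_r\Big)+\tfrac12S_r,
\]
where
\[
\Delta H_r=p_r\cdot\Delta b_r+\tr(q_r^\top\Delta\sigma_r)-\Delta f_r,\qquad
S_r=\Lambda_r(\Delta b_r,\Delta\sigma_r)-\Lambda_r(b_xY_r,\sigma_xY_r).
\]
The $dB$-integrand of $\Theta$ is bounded by $C(1+\sup_\tau|Y_\tau|^2)N_r$. Hence the stochastic integral is a martingale, by the Burkholder--Davis--Gundy and Cauchy--Schwarz inequalities. The terminal conditions give $\E[\Theta_T]=R_h(Y_T)-\E[\Delta h_T]$. Taking expectations, we get the identity
\begin{equation}\label{identity}
J(t,X^*_t+\eta,\bu^*)-J(t,X^*_t,\bu^*)+\E[\Theta_t]=R_h(Y_T)-\int_t^T\Big(R_{H_r}(Y_r)+\tfrac12\E[S_r]\Big)dr.
\end{equation}

Apply Lemma \ref{taylor} to $h$ with $K=C$, and to $H_r$ with $K=CN_r$. By Lemma \ref{stab}, the terms $R_h$ and $R_{H_r}$ contribute at most
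\[
C\|\eta\|_1\|\eta\|_2+C\Big(\epsilon_h(Y_T)+\int_t^T\epsilon_{H_r}(Y_r)\,dr\Big)\|\eta\|_6^2.
\]
The bracket tends to zero by dominated convergence, because $\epsilon_{H_r}\le C\|N_r\|_2$. Finally, \eqref{delta} gives
\[
|S_r|\le CN_r\big(|Y_r|+\|Y_r\|_1\big)\big(|Y_r|^2+\|Y_r\|_1\big).
\]
By the Cauchy--Schwarz inequality and Lemma \ref{stab}, $\E|S_r|\le C\|N_r\|_2\big(\|\eta\|_1\|\eta\|_2+\|\eta\|_6^3\big)$. Inserting these bounds in \eqref{identity} proves the lemma.
\end{proof}

\section{The Connection between MP and DPP}\label{sec4}
Let $\mathcal M_t$ be the set of $\cF_t$-measurable $U$-valued random variables. Define the generalized Hamiltonian
\[
G(t,x,\mu,u,p,P)=b(t,x,\mu,u)\cdot p+\tfrac12\tr\big(P\,\sigma\sigma^\top(t,x,\mu,u)\big)-f(t,x,\mu,u).
\]
For $v\in C^{1,2}_{b,loc}$, put
\[
v_\mu(t)=\partial_\mu v(t,\mu_t;X^*_t),\qquad v_{y\mu}(t)=\partial_y\partial_\mu v(t,\mu_t;X^*_t).
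\]
These processes are continuous. They are also bounded, since $\{\mu_t:s\le t\le T\}$ is compact in $\cP$.

\begin{theorem}\label{th1}
Under Assumption \ref{ass}, let $(X^*,\bu^*)$ be optimal for $(s,\xi)$, and suppose that the value function $v$ belongs to $C^{1,2}_{b,loc}$. Then for a.e.\ $t\in[s,T]$,
\begin{equation}\label{hjb}
\begin{aligned}
\partial_tv(t,\mu_t)&=\E\big[G\big(t,X^*_t,\mu_t,\bu^*_t,-v_\mu(t),-v_{y\mu}(t)\big)\big]\\
&=\sup_{a\in\mathcal M_t}\E\big[G\big(t,X^*_t,\mu_t,a,-v_\mu(t),-v_{y\mu}(t)\big)\big].
\end{aligned}
\end{equation}
Moreover, the solution of \eqref{adj1} satisfies, $\PP$-a.s.,
\begin{equation}\label{first}
p_t=-v_\mu(t)\quad\text{for all }t\in[s,T],\qquad q_t=-v_{y\mu}(t)\sigma(t)\quad\text{for a.e. }t\in[s,T].
\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1: the identity \eqref{hjb}.} Let $s\le t<r\le T$, $\bu\in\mathcal U$, $X=X^{t,X^*_t,\bu}$ and $\nu_\tau=\PP_{X_\tau}$. By \eqref{ito}, inequality \eqref{dpp} says that
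\[
\int_t^r\Big\{\partial_tv(\tau,\nu_\tau)-\E\big[G\big(\tau,X_\tau,\nu_\tau,\bu_\tau,-\partial_\mu v(\tau,\nu_\tau;X_\tau),-\partial_y\partial_\mu v(\tau,\nu_\tau;X_\tau)\big)\big]\Big\}d\tau\ge0.
\]
For $\bu=\bu^*$ this is an equality for all $t<r$, by \eqref{touch}. This proves the first line of \eqref{hjb} for a.e.\ $t$. If $\bu$ equals a fixed $a\in\mathcal M_t$ on $[t,T]$, the integrand is continuous in $\tau$ by bounded convergence, so it is nonnegative at $\tau=t$. Since $\bu^*_t\in\mathcal M_t$, the second line follows.

\emph{Step 2: the process $p$.} Fix $t\in[s,T]$. For $\eta\in L^6(\cF_t;\R^d)$, \eqref{value} and \eqref{touch} give
\[
v(t,\PP_{X^*_t+\eta})-v(t,\mu_t)\le J(t,X^*_t+\eta,\bu^*)-J(t,X^*_t,\bu^*).
\]
Expand the right-hand side by Lemma \ref{cost}. Expand the left-hand side by Lemma \ref{taylor} with $\Phi(x,\nu)=v(t,\nu)$, for which $D\Phi=v_\mu(t)$ and $D^2\Phi=v_{y\mu}(t)$. Choose $\eta=\varepsilon z\one_A$, where $A\in\cF_t$ and $z$ is a unit vector. Then $\|\eta\|_1\|\eta\|_2=\varepsilon^2\PP(A)^{3/2}$, and as $\varepsilon\downarrow0$,
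\begin{equation}\label{key}
\varepsilon\,\E\big[\one_A\big(p_t+v_\mu(t)\big)\cdot z\big]+\frac{\varepsilon^2}{2}\,\E\big[\one_A\,z^\top\big(P_t+v_{y\mu}(t)\big)z\big]\le C\varepsilon^2\,\PP(A)^{3/2}+o(\varepsilon^2),
\end{equation}
with $C$ independent of $A$ and $z$. Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives $\E[\one_A(p_t+v_\mu(t))]\cdot z\le0$ for all $A$ and $z$. Hence $p_t=-v_\mu(t)$ a.s. By continuity, this holds for all $t$ outside a single null set.

\emph{Step 3: the process $q$.} Put $\psi(t,x)=\partial_\mu v(t,\mu_t;x)$, so that $\psi$ and $\partial_x\psi$ are bounded and continuous. By Lebesgue's differentiation theorem for $L^2(\Omega)$-valued functions, a.e.\ $t\in[s,T)$ satisfies
\[
\int_t^{t+\delta}\big(\|q_r-q_t\|_2^2+\|\sigma(r)-\sigma(t)\|_2^2\big)dr=o(\delta)\qquad\text{as }\delta\downarrow0.
\]
Fix such a $t$ and let $W_\delta=B_{t+\delta}-B_t$. The drifts of $p$ and $X^*$ are square integrable. So It\^o's isometry gives, with remainders measured in $L^2(\Omega)$,
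\[
p_{t+\delta}=p_t+q_tW_\delta+o(\sqrt\delta),\qquad X^*_{t+\delta}=X^*_t+\sigma(t)W_\delta+o(\sqrt\delta).
\]
Since $\|X^*_{t+\delta}-X^*_t\|_4\le C\sqrt\delta$, the mean value formula in $x$ and bounded convergence give
\[
\psi(t+\delta,X^*_{t+\delta})=\psi(t+\delta,X^*_t)+v_{y\mu}(t)\sigma(t)W_\delta+o(\sqrt\delta).
\]
By Step 2, $p_{t+\delta}+\psi(t+\delta,X^*_{t+\delta})=0$. Therefore
\[
\big(p_t+\psi(t+\delta,X^*_t)\big)+\big(q_t+v_{y\mu}(t)\sigma(t)\big)W_\delta=o(\sqrt\delta).
\]
The first summand is $\cF_t$-measurable, hence orthogonal in $L^2$ to the second. The second has norm $\sqrt\delta\,\|q_t+v_{y\mu}(t)\sigma(t)\|_2$. Thus $q_t+v_{y\mu}(t)\sigma(t)=0$ a.s.
\end{proof}

The second-order relation is already contained in \eqref{key}.

\begin{theorem}\label{th2}
Under the hypotheses of Theorem \ref{th1}, and for every $d\ge1$, the solution of \eqref{adj2} satisfies, $\PP$-a.s.,
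\begin{equation}\label{second}
P_t\le-v_{y\mu}(t)\qquad\text{for all }t\in[s,T],
\end{equation}
in the sense of quadratic forms.
\end{theorem}
\begin{proof}
Fix $t$ and a unit vector $z$, and put $M=z^\top(P_t+v_{y\mu}(t))z$. The first term of \eqref{key} vanishes by Theorem \ref{th1}. Dividing by $\varepsilon^2$ and letting $\varepsilon\downarrow0$, we get
\[
\E[\one_AM]\le 2C\,\PP(A)^{3/2}\qquad\text{for all }A\in\cF_t.
\]
Apply this to the events $A_i=\{M>0\}\cap\{(i-1)/n<\Gamma\le i/n\}$, $1\le i\le n$. They belong to $\cF_t$ and have probability at most $1/n$. Summing over $i$ gives $\E[M^+]\le2Cn^{-1/2}$ for every $n$, so $M\le0$ a.s. Taking a countable dense set of pairs $(t,z)$ and using continuity, we obtain \eqref{second}.
\end{proof}

\begin{remark}
Remark 4.4 of \cite{CNW} considers bounded $\xi$ and costs $f,h$ of quadratic growth. Their derivatives are assumed Lipschitz, and locally bounded in $(x,\mu)$ uniformly in the other variables. Our proofs of \eqref{first} and \eqref{second} apply in that setting too. Indeed, the derivatives $\partial_x^2$ and $\partial_y\partial_\mu$ of $f$ and $h$, which are the only ones entering $\epsilon_\Phi$, are still bounded. The others grow at most linearly in $(x,\mu)$, and the proof of Lemma \ref{taylor} evaluates them only along the segment from $X$ to $X+Y$. It therefore suffices to add $C(|X|+|Y|+\|X\|_2+\|Y\|_2)$ to $K$ in the estimate of $Z^\lambda-F(X^\lambda)$. The proof of \eqref{hjb} also applies if $f$ is in addition jointly continuous.
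\end{remark}

Without mean-field terms, the cost has a second-order expansion in $p_t$ and $P_t$ alone. The following example shows that this fails here, which is why the events $A$ must be taken small.

\begin{example}
Let $d=1$, $b=\sigma=f=0$, $h(x,\mu)=\big(\int\sin y\,\mu(dy)\big)^2$ and $\xi=0$. Every control is optimal and $X^*=0$. Since $Dh=D^2h=0$, we have $p=P=0$. However,
\[
J(t,\varepsilon\one_A,\bu^*)-J(t,0,\bu^*)=\PP(A)^2\sin^2\varepsilon,
\]
which is not $o(\varepsilon^2)$ when $\PP(A)>0$. So the term $\|\eta\|_1\|\eta\|_2$ cannot be omitted from Lemma \ref{cost}.
\end{example}
Examples with strict inequality and with equality in \eqref{second} are given in \cite[Section 4]{CNW}.

\section{Conclusion}
Under Assumption \ref{ass}, and for a value function in $C^{1,2}_{b,loc}$, the first- and second-order relations of Cui, Nie and Wang follow from the single inequality \eqref{key}, in any dimension. The regularity of the value function remains a hypothesis. Lemma \ref{cost} and \eqref{touch} do not use it, so they may serve as a starting point for the nonsmooth case.

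\end{document}
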